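# Minimax Bounds for Gaussian Process Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret (under the log loss) of logistic regression in a reproducing kernel Hilbert space, for every kernel and every given sequence of inputs. Up to a constant times the degrees of freedom, it is the logarithm of the normalizer of a Gaussian process prior tilted by the Jeffreys factor. There are no asymptotics, and no conditions on the dimension, the scale of the kernel or the margins. The Bayesian strategy with the tilted prior is minimax to the same accuracy, and is always within a universal constant factor of minimax. We also express the minimax regret, up to a constant factor, through the principal minors of the kernel matrix. In the parametric case, with $d$ unrestricted weights, Jeffreys' prior is within $8d$ nats of minimax on every design.

## 1 Introduction

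We consider sequential prediction of binary labels. At time $t=1,\dots,T$ the learner announces a distribution for the label $y_t\in\{-1,1\}$ of an input $x_t$, and pays the log loss once the label is revealed. The labels are arbitrary. The experts are the functions $f$ in the *reproducing kernel Hilbert space* (RKHS) $\mathcal H$ of a kernel $K$, and $f$ gives the label $y$ probability $(1+e^{-yf(x)})^{-1}$. The *penalized regret* is the learner's total loss minus the smallest value of an expert's total loss plus $\frac12\|f\|_K^2$.

Kakade, Seeger and Foster [2005] analyzed the Bayesian strategy with a Gaussian process (GP) prior. For Gaussian regression they computed its penalized regret exactly and proved that it is minimax on every input sequence. For logistic regression they obtained only the upper bound $\frac12\log|\boldsymbol I+\boldsymbol K/4|$, where $\boldsymbol K$ is the kernel matrix. This cannot be the minimax value in general, since it diverges with the scale of the kernel, while uniform predictions have regret at most $T\log2$. The Bayesian strategy itself can be arbitrarily far from minimax (Example 4.6).

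In this paper, we find the minimax value for logistic regression, and a prior which nearly attains it. Let $R$ be the minimax penalized regret when the inputs are known. Let $\boldsymbol W(u)$ be the diagonal matrix of Fisher informations of the labels under a latent function $u$, and put

$$J=\mathrm E_{u\sim\mathrm{GP}}\,|\boldsymbol I+\boldsymbol K\boldsymbol W(u)|^{1/2},\qquad D=\operatorname{tr}\boldsymbol K(4\boldsymbol I+\boldsymbol K)^{-1}. \tag{1}$$

Our main result (Corollary 4.3) is that, for all $\boldsymbol K$,

$$\log J-11D\le R\le\log J+7D,\qquad D\le4R .$$

The upper bound is achieved by the Bayesian strategy whose prior is the GP reweighted by the determinant in (1). We deduce that $R$ is within a universal constant factor of

$$\log\sum_{A\subseteq\{1,\dots,T\}}\frac{|\boldsymbol K_A|}{|4\boldsymbol I+\boldsymbol K_A|},$$

where $\boldsymbol K_A$ denotes a principal submatrix. We obtain matching bounds for the ordinary regret as well, both against any ball of $\mathcal H$ and against all of $\mathbb R^d$.

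The approximation $R\approx\log J$ is the formula of Rissanen [1996], and the tilted prior is a version of the luckiness-weighted Jeffreys prior in Grünwald [2007]. Their usual justification is a Laplace expansion in a regular model of fixed dimension, as $T\to\infty$ (see Takeuchi and Barron [2024]). That expansion is unavailable here. The dimension may be comparable to $T$, and the regret may be dominated by separable labelings, whose posteriors resemble uniform distributions on polyhedra. Our contribution is that the formula remains valid in all these cases, with a bounded error per degree of freedom.

For logistic regression, precise asymptotics are known for particular families of designs [Jacquet et al., 2022; Drmota et al., 2024; see also arXiv:2612.12938]. Qian et al. [2024] give an $O(d\log T)$ upper bound valid for all known designs and unrestricted weights, and Chardon et al. [2026] give finite-sample bounds on the Shtarkov sum in that setting. Aggarwal [2026] proves log-determinant lower bounds when the logits are bounded. Closest to our formula is Dowty [2014], who bounds the Jeffreys volume of an arbitrary design and uses it as an approximate measure of complexity. To our knowledge, matching bounds for each individual design were not previously known. Mourtada [2023] gives a theory of this kind for Gaussian noise.

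Section 2 sets up the model. Section 3 proves and interprets the upper bounds, and Section 4 proves the lower bounds and the minimax property.

## 2 Bayesian Methods with Tilted Gaussian Process Priors

Write $\sigma(u)=(1+e^{-u})^{-1}$ and

$$w(u)=\sigma(u)\sigma(-u)=\frac1{4\cosh^2(u/2)} .$$

This is both the Fisher information of one label and the density of the logistic distribution. With $u_t=u(x_t)$, we have $P(\boldsymbol y|u)=\prod_t\sigma(y_tu_t)$ and $\boldsymbol W(u)=\operatorname{diag}(w(u_t))$. The *tilted Bayesian strategy* predicts with the conditionals of

$$P_{\rm tilt}(\boldsymbol y)=J^{-1}\,\mathrm E_{u\sim\mathrm{GP}}\left[P(\boldsymbol y|u)\,|\boldsymbol I+\boldsymbol K\boldsymbol W(u)|^{1/2}\right],$$

where the GP has mean zero and covariance $K$. It needs the inputs in advance, but not their order. In Gaussian regression the Fisher information is constant, so the same construction returns the GP prior.

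It is convenient to work with weights. Factor $\boldsymbol K=\boldsymbol X\boldsymbol X^\top$, where $\boldsymbol X$ has rows $a_t\in\mathbb R^d$, and set $u_t=a_t\cdot\theta$. The GP corresponds to $\theta\sim\mathcal N(0,\boldsymbol I)$, whose density we call $\varphi$. The least RKHS norm of a function with given values $u_t$ is the least norm of a $\theta$ producing them. Define

$$L_{\boldsymbol y}(\theta)=-\sum_t\log\sigma(y_tu_t)+\tfrac12\|\theta\|^2,\qquad H(\theta)=\nabla^2L_{\boldsymbol y}(\theta)=\boldsymbol I+\sum_tw(u_t)a_ta_t^\top .$$

Then $J=\int\varphi\,|H|^{1/2}d\theta$ and

$$J\,P_{\rm tilt}(\boldsymbol y)=(2\pi)^{-d/2}\int e^{-L_{\boldsymbol y}}|H|^{1/2}d\theta. \tag{2}$$

For a set $S$ of indices, we write $H_S=\boldsymbol I+\sum_{t\in S}a_ta_t^\top$.

We use a few elementary facts. For $c_t\ge0$, the Cauchy–Binet formula gives

$$\Delta(c):=\Big|\boldsymbol I+\sum_tc_ta_ta_t^\top\Big|=\sum_A|\boldsymbol K_A|\prod_{t\in A}c_t, \tag{3}$$

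where the empty determinant is $1$ and only sets of size $\#A\le d$ contribute. So $\Delta(sc)\le s^d\Delta(c)$ for $s\ge1$. If the $c_t$ are independent random variables, then $\mathrm E\Delta(c)=\Delta(\mathrm Ec)$, and

$$\Delta\big((\mathrm E\sqrt c\,)^2\big)^{1/2}\le\mathrm E\,\Delta(c)^{1/2}\le\Delta(\mathrm Ec)^{1/2}. \tag{4}$$

Both sides are Jensen's inequality. On the left, we view $\Delta^{1/2}$ as the Euclidean norm of the vector with entries $|\boldsymbol K_A|^{1/2}\prod_{t\in A}\sqrt{c_t}$. Next, $\log w$ is concave and $1$-Lipschitz. Since $\cosh ks\ge\cosh^ks$,

$$w(2u)\le4w(u)^2,\qquad w(3u)\le16w(u)^3. \tag{5}$$

Finally, we reduce the dimension from $d$ to order $D$. Rotate so that $\boldsymbol X^\top\boldsymbol X=\operatorname{diag}(\lambda_i)$. Split $\theta=(\theta',\theta'')$, where $\theta'\in\mathbb R^r$ holds the coordinates with $\lambda_i>4$. Split $u_t=u_t'+u_t''$ and $\boldsymbol K=\boldsymbol K'+\boldsymbol K''$ accordingly, and put $\tau=\operatorname{tr}\boldsymbol K''/4$. As $D=\sum_i\lambda_i/(4+\lambda_i)$,

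$$r+\tau\le2D. \tag{6}$$

**Lemma 2.1:** *Let $H'$ be the $\theta'$ block of $H$. Then $|H'|\le|H|\le e^\tau|H'|$, and $J(\boldsymbol K)\le e^{r+\tau/2}J(\boldsymbol K')$.*

**Proof:** The Schur complement of $H'$ in $H$ is at least $\boldsymbol I$. It is at most the $\theta''$ block, whose determinant is at most $e^\tau$ because $w\le1/4$. This gives the first claim.

Now fix $\theta'$. By concavity, $w(u_t'+u_t'')\le w(u_t')e^{s_tu_t''}$ with $s_t=(\log w)'(u_t')\in[-1,1]$. Since $\boldsymbol K''\preceq4\boldsymbol I$, we have $\mathrm E_{\theta''}\exp(\sum_{t\in A}s_tu_t'')\le e^{2\#A}$. By (3), $\mathrm E_{\theta''}|H'(\theta',\theta'')|\le e^{2r}|H'(\theta',0)|$. Apply Jensen's inequality to the square root and average over $\theta'$. $\square$

## 3 Worst-Case Bounds

We state two bounds, discuss them, and specialize to the parametric case. The proofs follow in Section 3.3.

**Theorem 3.1:** *For every kernel, every sequence of inputs and labels, and every $f\in\mathcal H$,*

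$$-\log P_{\rm tilt}(\boldsymbol y)\le-\log P(\boldsymbol y|f)+\tfrac12\|f\|_K^2+\log J+7D .$$

The second theorem replaces the integral $J$ by a finite sum.

**Theorem 3.2:** *Let $N=\sum_A\omega_A$, where $\omega_A=|\boldsymbol K_A|/|4\boldsymbol I+\boldsymbol K_A|$. Then $N\ge2^D$, and*

$$\tfrac12\log N\le\log J\le\tfrac32\log N+7D .$$

### 3.1 Interpretation

Since $w\le1/4$, we always have $\log J\le\frac12\log|\boldsymbol I+\boldsymbol K/4|$. The log-determinant charges every label the largest possible Fisher information. The integral $J$ recognizes that a label is informative only when the latent function is near zero at its input, and that this may be unlikely under the prior.

The weight $\omega_A$ is the product of $\mu/(4+\mu)$ over the eigenvalues $\mu$ of $\boldsymbol K_A$. It measures how freely functions of moderate norm can vary on $A$, so $N$ is a weighted count of shattered sets. For a kernel with small diagonal, $N$ behaves like $|\boldsymbol I+\boldsymbol K/4|$. As the kernel is scaled up, $N$ tends to the number of linearly independent sets of feature vectors. The formula thus connects the spectral bounds for GP models with counting bounds of Vapnik–Chervonenkis type.

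### 3.2 The Parametric Case

Let $a_1,\dots,a_T$ span $\mathbb R^d$, and drop the penalty. Put

$$H_0(\theta)=\sum_tw(u_t)a_ta_t^\top,\qquad V=(2\pi)^{-d/2}\int|H_0|^{1/2}d\theta .$$

Let $B$ be the number of index sets $A$ whose vectors form a basis. By Cauchy–Binet, $|H_0|^{1/2}$ is the Euclidean norm of a vector with $B$ nonnegative entries. Each entry integrates to $(\int\sqrt w)^d=\pi^d$, so

$$(\pi/2)^{d/2}\sqrt B\le V\le(\pi/2)^{d/2}B \tag{7}$$

(compare Dowty [2014]). In particular Jeffreys' prior, with density proportional to $|H_0|^{1/2}$, is proper. Call its mixture $P_{\rm jef}$.

**Theorem 3.3:** *For every spanning design and all $\boldsymbol y$ and $\theta\in\mathbb R^d$,*

$$-\log P_{\rm jef}(\boldsymbol y)\le-\log P(\boldsymbol y|\theta)+\log V+3.5d .$$

### 3.3 Proofs

The following lemma takes the place of the Laplace expansion. We construct a random convex function whose minimizer has small excess loss and has density at most $e^{O(r)}|H|^{1/2}$. Obtaining the density of a perturbed minimizer by a change of variables is familiar from objective perturbation [Chaudhuri et al., 2011]. Here we also randomize the curvature, by moving that of each loss term into a random interval of unit length.

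**Lemma 3.4:** *Define $L=L_{\boldsymbol y}$ and $H$ on $\mathbb R^r$ as above, but with $u_t=a_t\cdot\theta+b_t$ for arbitrary offsets $b_t$. Then*

$$(2\pi)^{-r/2}\int e^{-L}|H|^{1/2}d\theta\ge\exp(-\min L-3.5r).$$

**Proof:** Let $\theta^*$ minimize $L$, with values $u_t^*$. Take independent logistic variables $z_t$ and an independent $g\sim\mathcal N(0,\boldsymbol I)$. Let $\chi(s)=\min\{1,\max\{0,s+\frac12\}\}$, let $\Phi(s)=\int_{-\infty}^s\chi$, and let $m(u)=\mathrm E\,\Phi(u-z_1)$. Then $m''(u)=\Pr(|u-z_1|<\frac12)$. As $\log w$ is $1$-Lipschitz,

$$\tfrac34w\le m''\le\tfrac43w. \tag{8}$$

Let $\hat\theta$, with values $\hat u_t$, minimize

$$F(\theta)=\tfrac12\|\theta-\theta^*\|^2-g\cdot(\theta-\theta^*)+\sum_t\big[\Phi(u_t-z_t)-\Phi(u_t^*-z_t)-m'(u_t^*)(u_t-u_t^*)\big].$$

Equivalently, $\hat\theta$ solves $\Psi_z(\theta)=g$, where

$$\Psi_z(\theta)=\theta-\theta^*+\sum_t\big[\chi(u_t-z_t)-m'(u_t^*)\big]a_t .$$

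By strong convexity, $(\theta,z)\mapsto(\Psi_z(\theta),z)$ is a bi-Lipschitz, piecewise affine bijection. The Jacobian of $\Psi_z$ is $H_S$, with $S=\{t:|u_t-z_t|<\frac12\}$. Hence $\hat\theta$ is Lipschitz in $(g,z)$, and almost everywhere

$$\frac{\partial\hat\theta}{\partial g}=H_S^{-1},\qquad\frac{\partial\hat u_t}{\partial z_t}=\mathbf 1\{t\in S\}\,a_t^\top H_S^{-1}a_t\ge0, \tag{9}$$

where $S$ is evaluated at $\hat\theta$.

*The loss of $\hat\theta$.* Let $\bar F(\theta)=\mathrm EF(\theta)$. Both $\bar F$ and $L-L(\theta^*)$ vanish at $\theta^*$, together with their gradients. By (8), $\nabla^2\bar F\succeq\frac34H$, so $\bar F\ge\frac34(L-L(\theta^*))$. Since $F(\hat\theta)\le F(\theta^*)=0$,

$$\mathrm E\bar F(\hat\theta)\le\mathrm E[\bar F(\hat\theta)-F(\hat\theta)]=\mathrm E\,g\cdot(\hat\theta-\theta^*)+\sum_t\mathrm E\big[m(\hat u_t)-\Phi(\hat u_t-z_t)\big].$$

Gaussian integration by parts shows that the first term is $\mathrm E\operatorname{tr}H_S^{-1}$.

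For term $t$, fix all variables except $z_t$, and write $\hat u_t=h(z_t)$. By (9), $h$ is nondecreasing. Let $z,z'$ be independent logistic variables. Then $\mathrm E\,m(h(z))=\mathrm E\,\Phi(h(z')-z)$, by exchanging them. As $\Phi$ is nondecreasing and $1$-Lipschitz, the term equals

$$\mathrm E\big[\Phi(h(z')-z)-\Phi(h(z)-z)\big]\le\mathrm E\,(h(z')-h(z))_+=\int\Pr(z<s<z')\,h'(s)\,ds=\mathrm E\,h'(z).$$

The last step holds because $\Pr(z<s<z')=\sigma(s)\sigma(-s)$ is the density of $z$. Summing over $t$ and using (9),

$$\mathrm E\bar F(\hat\theta)\le\mathrm E\Big[\operatorname{tr}H_S^{-1}+\sum_{t\in S}a_t^\top H_S^{-1}a_t\Big]=r .$$

Therefore $\mathrm EL(\hat\theta)\le\min L+4r/3$.

*The density of $\hat\theta$.* By a change of variables, this density is $q(\theta)=\mathrm E_z[\varphi(\Psi_z(\theta))\,|H_S|]$. We use the following theorem of Rudelson and Vershynin [2015], with the constant of Livshyts et al. [2016]. If a random vector $\xi$ has independent coordinates with densities at most $c$, then its orthogonal projection onto any $r$-dimensional subspace has density at most $(\sqrt2c)^r$ almost everywhere. Consequently, for a matrix $M$ with $r$ independent rows, $M\xi$ has density at most $(\sqrt2c)^r|MM^\top|^{-1/2}$.

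Fix $\theta$, and condition on $S$ and on the $z_t$ with $t\notin S$. The variables $\xi_t=\chi(u_t-z_t)$, $t\in S$, are independent. Their log-densities on $(0,1)$ are $1$-Lipschitz, so their densities are at most $(1-e^{-1})^{-1}<2$. The conditional mean of $\varphi(\Psi_z(\theta))$ is a value of the continuous density of $g-\sum_{t\in S}\xi_ta_t$. It is therefore at most $8^{r/2}|H_S|^{-1/2}$. Since $\Pr(t\in S)=m''(u_t)$, (4) and (8) give

$$q(\theta)\le8^{r/2}\,\mathrm E|H_S|^{1/2}\le(32/3)^{r/2}|H(\theta)|^{1/2}.$$

Combining the two parts by Jensen's inequality,

$$(2\pi)^{-r/2}\int e^{-L}|H|^{1/2}d\theta\ge(64\pi/3)^{-r/2}\,\mathrm Ee^{-L(\hat\theta)}\ge\exp(-\min L-3.5r).\qquad\square$$

**Proof of Theorem 3.1:** Let $(\theta'_*,\theta''_*)$ minimize $L_{\boldsymbol y}$. In (2), replace $|H|$ by the smaller $|H'|$, and apply Lemma 3.4 for each fixed $\theta''$. This gives

$$J\,P_{\rm tilt}(\boldsymbol y)\ge e^{-3.5r}(2\pi)^{-(d-r)/2}\int e^{-L_{\boldsymbol y}(\theta'_*,\theta'')}d\theta''.$$

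The Hessian in $\theta''$ is at most $\operatorname{diag}(1+\lambda_i/4)$, so the right side is at least $\exp(-\min L_{\boldsymbol y}-3.5r-\tau/2)$. Now use (6). $\square$

**Proof of Theorem 3.2:** Put $\boldsymbol G=\boldsymbol K/4$ and $\boldsymbol\Pi=\boldsymbol I-(\boldsymbol I+\boldsymbol G)^{-1}$. The eigenvalues of $\boldsymbol\Pi$ lie in $[0,1]$ and sum to $D$. As $(\boldsymbol I+\boldsymbol G_A)^{-1}\preceq((\boldsymbol I+\boldsymbol G)^{-1})_A$, we have $\omega_A\ge|\boldsymbol\Pi_A|$. So $N\ge|\boldsymbol I+\boldsymbol\Pi|\ge2^D$.

For the lower bound on $J$, use (3), convexity of the Euclidean norm, and $\sqrt{w(u)}\ge\frac12e^{-u^2/8}$:

$$J^2\ge\sum_A|\boldsymbol K_A|\Big(\mathrm E\prod_{t\in A}\sqrt{w(u_t)}\Big)^2\ge\sum_A\frac{|\boldsymbol G_A|}{|\boldsymbol I+\boldsymbol G_A|}=N .$$

For the upper bound, note that $N(\boldsymbol K')\le N(\boldsymbol K)$, because $\omega_A$ increases with the eigenvalues of $\boldsymbol K_A$. By Lemma 2.1 and (6), it suffices to prove $J\le2^{7r/2}N^{3/2}$ for features in $\mathbb R^r$.

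Draw $\theta\sim\mathcal N(0,\boldsymbol I)$, and then put each $t$ into $S$ independently with probability $2w(u_t)$. By (4) and (5),

$$\mathrm E|H_S|^{1/2}\ge\int\varphi(2\theta)|H(2\theta)|^{1/2}d\theta=2^{-r}J .$$

Given $S$, let $M=\max_{A\subseteq S}|\boldsymbol G_A|\ge1$. If $A\subseteq S$ and $\#A\le r$, then $|\boldsymbol I+\boldsymbol G_A|\le2^rM$, so $|\boldsymbol G_A|\le2^rM\omega_A$. In particular, a maximizing set has $\omega_A\ge2^{-r}$. Hence

$$|H_S|=\sum_{A\subseteq S}4^{\#A}|\boldsymbol G_A|\le8^rMN,\qquad M^{1/2}\le2^r\sum_{A\subseteq S}\omega_A|\boldsymbol G_A|^{1/2}.$$

If $\boldsymbol K_A$ is nonsingular, the density of $(u_t)_{t\in A}$ is at most $|\boldsymbol K_A|^{-1/2}$. As $\int w=1$, this gives $\Pr(A\subseteq S)\le|\boldsymbol G_A|^{-1/2}$. Thus $\mathrm EM^{1/2}\le2^rN$, and $\mathrm E|H_S|^{1/2}\le2^{5r/2}N^{3/2}$. $\square$

**Proof of Theorem 3.3:** Let $L^0_{\boldsymbol y}$ be the unpenalized loss. For $0<\epsilon<1$, the function $L=(1-\epsilon)L^0_{\boldsymbol y}+\epsilon L^0_{-\boldsymbol y}$ has Hessian $H_0$ and has a minimizer $\theta^*$. Repeat the proof of Lemma 3.4 with two changes. Delete $\frac12\|\theta-\theta^*\|^2$ from $F$, and hence $\boldsymbol I$ from $H_S$. Take $g$ uniform on the ball of radius $\delta$.

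Since $0<m'<1$, $F$ is coercive for all $z$ once $\delta$ is small. Suppose the vectors indexed by $S$ fail to span at a minimizer. Then the stationarity equation puts $g$ in one of finitely many proper affine subspaces, which do not depend on $z$. So for almost every $g$ and all $z$, the matrix $H_S$ is nonsingular at the minimizer. The minimizer is then unique, is continuous and piecewise affine in $z$, and satisfies $\|\hat\theta\|\le C(1+\max_t|z_t|)$, with $C$ depending only on the design.

The second formula in (9) still holds almost everywhere, and $\mathrm E\,g\cdot(\hat\theta-\theta^*)=O(\delta)$. Thus $\mathrm E\bar F(\hat\theta)\le d+O(\delta)$. The area formula gives the same expression for $q$, with the density of $g$ in place of $\varphi$. Only spanning sets $S$ contribute, and for these we apply the projection theorem to $\sum_{t\in S}\xi_ta_t$ alone. This gives $q\le(32/3)^{d/2}|H_0|^{1/2}$. Letting $\delta\to0$,

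$$(2\pi)^{-d/2}\int e^{-L}|H_0|^{1/2}d\theta\ge\exp(-\min L-3.5d).$$

Bound $\min L$ by $L(\theta)$ and let $\epsilon\to0$. Dominated convergence applies, by (7) and $L\ge0$. $\square$

## 4 Relationships to Minimax Procedures

This section shows that no strategy improves on these bounds by more than a multiple of $D$. We first bound the normalizer of the minimax strategy from below, and then derive the main result (Corollary 4.3).

### 4.1 Normalized Maximum a Posteriori

Fix the inputs. By the equalizer argument of Shtarkov [1987], in the penalized form of Kakade, Seeger and Foster [2005, Theorem 4.3], the minimax penalized regret is

$$R=\log\sum_{\boldsymbol y}\max_\theta e^{-L_{\boldsymbol y}(\theta)}.$$

Likewise, the ordinary minimax regret against a set of experts is $\log\sum_{\boldsymbol y}\sup_fP(\boldsymbol y|f)$, with the supremum over that set. The next theorem bounds both.

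**Theorem 4.1:** *For every kernel and every input sequence,*

$$\log\sum_{\boldsymbol y}\ \max_{\|\theta\|^2\le2D}e^{-L_{\boldsymbol y}(\theta)}\ \ge\ \max\{\log J-11D,\ D/4\}.$$

Such a sum can be evaluated by integrating the density of an estimator at the true parameter, an idea which goes back to Rissanen [1996] (see also Barron et al. [1998]). That density is normally supplied by a central limit theorem. Instead, we design a randomized estimating equation whose terms are exactly symmetric under the true parameter.

**Lemma 4.2:** *For any features in $\mathbb R^r$, and $U=\{\theta:\|\theta\|^2\le r\}$,*

$$Z:=\sum_{\boldsymbol y}\max_{\theta\in U}e^{-L_{\boldsymbol y}(\theta)}\ge80^{-r}J .$$

**Proof:** The case $r=0$ is trivial, so let $r\ge1$. Take independent standard exponential variables $\xi_t$, and define

$$\psi_t=-y_t\big(\xi_t+\log\sigma(-y_tu_t)\big)_+,\qquad\Psi(\theta)=\theta+\sum_t\psi_ta_t,\qquad S=\{t:\psi_t\ne0\}.$$

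Each $\psi_t$ is a nondecreasing Lipschitz function of $u_t$. When $t\in S$, its slope is $\sigma(y_tu_t)\ge w(u_t)$. Thus $\Psi$ is the gradient of a strongly convex function and is a bi-Lipschitz bijection. It follows that $\int\varphi(\Psi)|\nabla\Psi|\,d\theta=1$ for every $\boldsymbol y$ and $\xi$, and that

$$|\nabla\Psi|\ge\alpha:=\Big|\boldsymbol I+\sum_{t\in S}w(u_t)a_ta_t^\top\Big|$$

almost everywhere. Hence $\max_Ue^{-L_{\boldsymbol y}}\ge\int_Ue^{-L_{\boldsymbol y}}\varphi(\Psi)\,\alpha\,d\theta$. Averaging over $\xi$ and summing over $\boldsymbol y$,

$$Z\ge\int_Ue^{-\|\theta\|^2/2}\,\mathrm E_\theta[\varphi(\Psi)\,\alpha]\,d\theta, \tag{10}$$

where $\mathrm E_\theta$ draws the labels from $P(\cdot|\theta)$, independently of $\xi$.

Under this law, for either sign $y$ and any $s\ge0$,

$$\Pr(y_t=y,\ |\psi_t|>s)=\sigma(yu_t)\sigma(-yu_t)e^{-s}=w(u_t)e^{-s}.$$

So the indices enter $S$ independently, with probabilities $2w(u_t)$. Given $S$, the $\psi_t$ with $t\in S$ are independent standard Laplace variables, and $\alpha$ is constant. The vector $v=\sum_t\psi_ta_t$ is then symmetric, so

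$$\mathrm E_\theta[\varphi(\theta+v)\mid S]=e^{-\|\theta\|^2/2}\,\mathrm E_\theta[\varphi(v)\cosh(\theta\cdot v)\mid S]\ge e^{-\|\theta\|^2/2}\,\mathrm E_\theta[\varphi(v)\mid S].$$

A Laplace variable is a centered Gaussian with random variance $2\eta_t$, where $\eta_t$ is standard exponential. By Jensen's inequality and (3),

$$\mathrm E_\theta[\varphi(v)\mid S]=(2\pi)^{-r/2}\,\mathrm E_\eta\Big|\boldsymbol I+2\sum_{t\in S}\eta_ta_ta_t^\top\Big|^{-1/2}\ge(4\pi)^{-r/2}|H_S|^{-1/2}.$$

From now on, let $\mathrm E$ also average over $\theta\sim\mathcal N(0,\boldsymbol I)$. Substituting into (10) and applying Cauchy–Schwarz,

$$Z\ge2^{-r/2}\,\mathrm E\big[\mathbf 1_Ue^{-\|\theta\|^2/2}\alpha\,|H_S|^{-1/2}\big]\ge2^{-r/2}\,\frac{\big(\mathrm E[\mathbf 1_Ue^{-\|\theta\|^2/4}\alpha^{1/2}]\big)^2}{\mathrm E|H_S|^{1/2}}. \tag{11}$$

By (4), the denominator is at most $2^{r/2}J$. For the numerator, (4) and (5) give

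$$\mathrm E_\theta\,\alpha^{1/2}\ge\Big|\boldsymbol I+4\sum_tw(u_t)^3a_ta_t^\top\Big|^{1/2}\ge2^{-r}|H(3\theta)|^{1/2}.$$

The extra powers of $w$ have become a dilation of $\theta$, which costs only a Jacobian. Indeed $\varphi(\theta)e^{-\|\theta\|^2/4}\ge\varphi(3\theta)$, so

$$\mathrm E[\mathbf 1_Ue^{-\|\theta\|^2/4}\alpha^{1/2}]\ge6^{-r}\int_{3U}\varphi\,|H|^{1/2}d\theta\ge6^{-r}\cdot\tfrac{31}{32}J .$$

To justify the last step, note that $|H|$ and $\mathbf 1_{3U}$ are both nonincreasing along each ray from the origin. They are therefore positively correlated given the direction of $\theta$. Also $\Pr(\|\theta\|^2>9r)\le1/32$, by Chebyshev's inequality. Now (11) yields $Z\ge(31/32)^2\,72^{-r}J\ge80^{-r}J$. $\square$

**Proof of Theorem 4.1:** Restrict the maximum to $\theta=(\theta',0)$ with $\|\theta'\|^2\le r$. By Lemmas 4.2 and 2.1, the logarithm of the sum is at least $\log J-(1+\log80)r-\tau/2$. By (6), this is at least $\log J-11D$.

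For the other bound, we may assume $D>0$. As $\log\sigma(s)\ge-\log2+s/2-s^2/8$,

$$T\log2-L_{\boldsymbol y}(\theta)\ge\tfrac12\boldsymbol y^\top\boldsymbol X\theta-\tfrac12\theta^\top(\boldsymbol I+\boldsymbol X^\top\boldsymbol X/4)\theta .$$

The right side has maximum $Q=\frac12\boldsymbol y^\top\boldsymbol\Pi\boldsymbol y$, where $\boldsymbol\Pi=\boldsymbol K(4\boldsymbol I+\boldsymbol K)^{-1}$. The maximizer has squared norm at most $2Q$. Shrinking it by the factor $\min\{1,\sqrt{D/Q}\}$ makes it feasible, and leaves a value of at least $\min\{Q,D\}\ge Q-Q^2/(4D)$.

For uniformly random labels, $\mathrm EQ=D/2$ and $\mathrm EQ^2\le(D^2+2\operatorname{tr}\boldsymbol\Pi^2)/4\le3D^2/4$. Jensen's inequality gives the lower bound $D/2-3D/16\ge D/4$. $\square$

### 4.2 Tilted Bayesian Classification as a Near-Minimax Procedure

Theorems 3.1, 3.2 and 4.1 together give the logistic counterpart of the minimax property of Gaussian regression.

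**Corollary 4.3:** *For every kernel and every input sequence,*

$$\log J-11D\le R\le\log J+7D,\qquad\tfrac1{90}\log N\le R\le22\log N .$$

*On every label sequence, the penalized regret of $P_{\rm tilt}$ is at most $R+18D$, which is at most $73R$.*

The same theorems determine the ordinary minimax regret $R_\rho$ against any ball $\{\|f\|_K\le\rho\}$. Assume $\boldsymbol K\ne0$, and choose $\lambda$ with $2\lambda D(\lambda\boldsymbol K)=\rho^2$. This is possible because the left side increases continuously from $0$ to $\infty$. For the kernel $\lambda K$, the ball is $\{\|f\|^2\le2D\}$. With $J$ and $D$ computed from that kernel, we get

$$\max\{\log J-11D,\ D/4\}\le R_\rho\le\log J+8D,$$

and $P_{\rm tilt}$ achieves the upper bound.

We can also say when the tilt is unnecessary.

**Corollary 4.4:** *If $K(x_t,x_t)\le\kappa$ for all $t$, then*

$$R\ge\tfrac12\log|\boldsymbol I+\boldsymbol K/4|-\big(11+\tfrac12\log(1+\kappa/4)\big)D .$$

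**Proof:** Let $s=1+\kappa/4$ and $\boldsymbol G=\boldsymbol K/4$. Hadamard's inequality gives $|\boldsymbol I+\boldsymbol G_A|\le s^{\#A}$, so $N\ge|\boldsymbol I+\boldsymbol G/s|$. For an eigenvalue $\mu$ of $\boldsymbol G$, put $p=\mu/(1+\mu)$. Then $(1+\mu/s)/(1+\mu)=1-p+p/s\ge s^{-p}$. Hence $J^2\ge N\ge s^{-D}|\boldsymbol I+\boldsymbol G|$, and Theorem 4.1 applies. $\square$

For bounded kernels, then, the bound of Kakade, Seeger and Foster has the right order. It has the right leading constant whenever $D=o(\log|\boldsymbol I+\boldsymbol K/4|)$. This holds, for example, when the eigenvalues of $\boldsymbol K$ are of order $Te^{-i^a}$ with $a>0$.

**Corollary 4.5:** *Let $R_{\rm ml}$ be the minimax regret against all $\theta\in\mathbb R^d$, on any spanning design. Then*

$$\log V-4.4d\le R_{\rm ml}\le\log V+3.5d,\qquad\tfrac12\log B-5d\le R_{\rm ml}\le\log B+4d,$$

*and the regret of $P_{\rm jef}$ never exceeds $R_{\rm ml}+8d$.*

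**Proof:** Apply Lemma 4.2 to the features $\sqrt\lambda\,a_t$. After rescaling $\theta$, it gives

$$e^{R_{\rm ml}}\ge80^{-d}(2\pi)^{-d/2}\int e^{-\|\theta\|^2/(2\lambda)}|H_0|^{1/2}d\theta .$$

The right side tends to $80^{-d}V$ as $\lambda\to\infty$. The remaining claims follow from Theorem 3.3 and (7). $\square$

**Example 4.6:** Three small cases show the limits of these statements.

*The error has the right order.* Take $d$ orthonormal vectors, each repeated twice. Then $R_{\rm ml}=d\log(5/2)$ and $\log V=\frac d2\log\pi$, while the worst regret of $P_{\rm jef}$ is $d\log(8/3)$.

*The untilted prior can be arbitrarily bad.* Let $T=2$, and let $\boldsymbol K$ have diagonal entries $\lambda$ and correlation $\cos\epsilon$. Take $\boldsymbol y=(1,-1)$. As $\lambda\to\infty$, the best penalized loss tends to $0$, and the probability of $\boldsymbol y$ under the GP mixture tends to $\epsilon/(2\pi)$. Its regret tends to $\log(2\pi/\epsilon)$, although $R\le2\log2$.

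*Advance knowledge of the inputs is needed.* This is the standard bisection argument (see Foster et al. [2018]). Let $a_t=4^T(1,s_t)$, with $s_1=0$ and $s_{t+1}=s_t-2^{-t}y_t$, where $y_t$ is a label to which the learner gives probability at most $1/2$. The expert $\theta=(-s_{T+1},1)$ has all margins at least $2^T$, and so has penalized loss at most $2$. The regret is at least $T\log2-2$, whereas $R=O(\log T)$ by Corollary 4.3. Hence no strategy that sees the inputs only as they arrive can satisfy that corollary.

We have not optimized the constants, and we make no claim about the cost of computing $P_{\rm tilt}$. When $D$ is of the same order as $R$, our bounds determine $R$ up to a universal factor but do not give its leading constant.

## References

V. Aggarwal. Sharp minimax regret for infinite-memory logistic prediction. arXiv:2608.26515, 2026.

A. Barron, J. Rissanen, and B. Yu. The minimum description length principle in coding and modeling. *IEEE Trans. Information Theory*, 44, 1998.

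H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. *Journal of Machine Learning Research*, 12, 2011.

J. G. Dowty. Volumes of logistic regression models with applications to model selection. arXiv:1408.0881, 2014.

M. Drmota, P. Jacquet, C. Wu, and W. Szpankowski. Minimax regret with unbounded weights. *IEEE International Symposium on Information Theory*, 2024.

D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: the importance of being improper. *Conference on Learning Theory*, 2018.

P. D. Grünwald. *The Minimum Description Length Principle*. MIT Press, 2007.

P. Jacquet, G. I. Shamir, and W. Szpankowski. Precise minimax regret for logistic regression. *IEEE International Symposium on Information Theory*, 2022.

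S. M. Kakade, M. W. Seeger, and D. P. Foster. Worst-case bounds for Gaussian process models. *Neural Information Processing Systems*, 2005.

G. Livshyts, G. Paouris, and P. Pivovarov. On sharp bounds for marginal densities of product measures. *Israel Journal of Mathematics*, 216, 2016.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

J. Qian, A. Rakhlin, and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Information Theory*, 42, 1996.

M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015.

*Sharp minimax regret for general classes with unbounded weights.* arXiv:2612.12938, 2026.

Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

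J. Takeuchi and A. R. Barron. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.
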